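\documentclass[preprint,12pt,sort&compress]{elsarticle}
\usepackage[left=2.5cm,right=2.5cm,top=2.3cm,bottom=2.3cm]{geometry}
\usepackage{amssymb,amsfonts,amsmath,bm,mathrsfs,amsthm}
\usepackage[title]{appendix}
\newtheorem{res}{Result}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bv}{\bm{v}}
\journal{}

\begin{document}

\begin{frontmatter}

\title{A short proof of asymptotic normality for exponential-polynomial divergence based estimation under progressive stress}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nondestructive one-shot device (NOSD) tests yield failure counts between fixed inspection times. For such counts under a Log-logistic progressive stress model, Baghel and Mondal stated that the minimum exponential-polynomial divergence estimator (MEPDE) is asymptotically normal. This study gives a short, self-contained proof for all values of the tuning parameters. The estimating equation is rewritten as an exact linear relation between the estimation error and the error in the observed frequencies, and the limit law follows from Slutsky's theorem. No second derivative of the model, remainder estimate or implicit function theorem is used. Further, existence and consistency of the estimator and invertibility of the matrix in the sandwich formula, which the original argument presupposes, are proved whenever some group is inspected three times. All other designs are covered under two identifiability conditions, and an example shows that some restriction is unavoidable. A missing allocation factor in the original covariance matrix is also restored.
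\end{abstract}

\begin{keyword}
Nondestructive one-shot device \sep Progressive stress \sep Exponential-polynomial divergence \sep Asymptotic normality \sep Identifiability.
\end{keyword}

\end{frontmatter}

\section{Introduction}
In nondestructive one-shot device (NOSD) testing, a unit is examined at a few fixed times, and only the interval containing its failure is recorded. A few atypical units can distort the maximum likelihood estimate from such data. Divergence based alternatives are therefore in common use; for recent work on accelerated life tests, one may see \cite{jaenada,martin}. The exponential-polynomial divergence (EPD) of Singh et al.\ \cite{singh} is a family of Bregman divergences which contains the density power divergence (DPD) \cite{basu}. Baghel and Mondal \cite{bm} applied it to NOSD data under progressive stress. Their main theorem \cite[Result 2]{bm} is the asymptotic normality of the minimum EPD estimator (MEPDE).

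The proof in \cite{bm} follows Calvi\~no et al.\ \cite{calvino}. It computes the Hessian of the divergence, finds its limit in probability, and expands the gradient with a remainder containing third derivatives. Consistency of the estimator and invertibility of the limiting Hessian are used without proof. General theorems for Bregman and related divergences are given by Purkayastha and Basu \cite{pb} and Roy et al.\ \cite{roy}. These assume three derivatives and a positive definite limiting Hessian, and they concern some consistent sequence of roots. For maximum likelihood in multinomial models, Birch \cite{birch} treated the global optimizer under a rank condition and a strong identifiability condition, and Cox \cite{cox} gave a proof through the implicit function theorem and the delta method. Recently, Mart\'in \cite{martin} established existence, uniqueness and consistency of the minimum DPD estimator in a step-stress model.

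This study proves the theorem of \cite{bm} from three elementary observations. First, the estimating equation is a weighted sum of residuals, so it can be solved exactly for the estimation error without differentiating the weights. This device is classical: it belongs to the theory of roots of linear forms of Ferguson \cite{ferguson} and to minimum distance estimation as presented by Newey and McFadden \cite{nm}. Second, the EPD dominates a squared distance, which gives existence and consistency along the lines of \cite{birch}. Third, a ratio formed from three inspections is strictly monotone in one of the parameters, which verifies both of Birch's conditions at once. Reading a shape parameter from a ratio of spacings goes back to Pickands \cite{pickands}; see also \cite{lin}. The contribution here is to combine these ideas into a complete proof for the MEPDE, including the verification of the conditions for this model. The only limit theorems used are the multinomial central limit theorem and Slutsky's theorem.

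The statement proved differs from the printed one in two respects, and both changes are forced. The covariance matrix must contain the limits of the ratios $N/N_i$ of total size to group size; the printed matrix is correct when the groups have a common size and $N$ is read as that size. In addition, the design must identify the parameter. This is shown to hold for every design used in \cite{bm}.

The article is arranged as follows. Section \ref{sec2} recalls the model. Section \ref{sec3} introduces the estimator and states the results. Section \ref{sec4} explains why the two changes are needed, and Section \ref{sec5} concludes. The proofs are collected in the appendix.

\section{Progressive stress model}\label{sec2}
The model is that of \cite{bm}, where it is derived from a Log-logistic lifetime, an inverse power law and a tampered failure rate.

\subsection{Assumptions}
\begin{itemize}
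\item There are $N$ units with independent lifetimes, placed in $k\geq2$ groups of sizes $N_1,\dots,N_k$. As $N\to\infty$, $N/N_i\to r_i<\infty$ for each $i$.
\item Group $i$ is under stress $\nu_it$ at time $t$, with $\nu_i>0$ known. Its survival function is
\begin{equation}
S_i(t)=\left[1+\big(a\nu_i^{b}t^{b+1}\big)^{\mu}\right]^{-\frac1{b+1}},\qquad \bt=(a,b,\mu)\in\Theta=(0,\infty)^3.\label{surv}
\end{equation}
The true parameter is $\bt_0\in\Theta$.
\item Group $i$ is inspected at fixed times $0<\tau_{i1}<\dots<\tau_{iJ_i}$. A repeated time would only add a cell that is empty under both the model and the data, so each time is listed once.
\end{itemize}

With $\tau_{i0}=0$ and $\tau_{i(J_i+1)}=\infty$, the cell probabilities are
\[
p_{ij}(\bt)=S_i(\tau_{i(j-1)})-S_i(\tau_{ij}),\qquad j=1,\dots,J_i+1.
\]
They are positive and continuously differentiable on $\Theta$. Let $q_{ij}$ be the observed proportion of group $i$ in cell $j$. Stack these quantities into column vectors $\bp(\bt)$ and $\bq$, and write $\bp_0=\bp(\bt_0)$. Since the groups are independent multinomial samples,
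\begin{equation}
\sqrt N(\bq-\bp_0)\xrightarrow{\mathscr L}Nor(\bm0,\Sigma),\qquad \Sigma=\operatorname{diag}(r_1\Sigma_1,\dots,r_k\Sigma_k),\label{clt}
\end{equation}
where $\Sigma_i=\operatorname{diag}(\bp_{0i})-\bp_{0i}\bp_{0i}^T$ and $\bp_{0i}$ is the $i$th block of $\bp_0$. In particular, $\bq\to\bp_0$ in probability.

\section{Exponential-polynomial divergence}\label{sec3}
Fix tuning parameters $\alpha\in\mathbb R$, $\beta\in[0,1]$ and $\gamma\geq0$. The EPD \cite{singh} is generated by
\[
B(x)=\frac{\beta}{\alpha^2}\big(e^{\alpha x}-1-\alpha x\big)+\frac{1-\beta}{\gamma}\big(x^{\gamma+1}-x\big),
\]
where the cases $\alpha=0$ and $\gamma=0$ are understood as limits. In all cases,
\begin{equation}
B''(x)=\beta e^{\alpha x}+(1-\beta)(\gamma+1)x^{\gamma-1}\geq e^{-|\alpha|}x^{\gamma}>0,\qquad 0<x\leq1.\label{bpp}
\end{equation}
The divergence between the data and the model is
\[
D_{EP}(\bt)=\sum_{i=1}^k\sum_{j=1}^{J_i+1}d\big(q_{ij},p_{ij}(\bt)\big),\qquad d(q,p)=B(q)-B(p)-(q-p)B'(p).
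\]
The MEPDE $\hat{\bt}_{EP}$ is any minimizer of $D_{EP}$ over $\Theta$, chosen as a function of $\bq$. It is defined arbitrarily when there is no minimizer.

Let $P(\bt)$ be the Jacobian matrix of $\bp(\bt)$, and put
\[
W(\bt)=\operatorname{diag}\big\{B''(p_{ij}(\bt))\big\},\qquad A(\bt)=P(\bt)^TW(\bt).
\]
Because $\partial d/\partial p=-B''(p)(q-p)$, the stationary points of $D_{EP}$ are the roots of the estimating equation
\begin{equation}
A(\bt)\{\bq-\bp(\bt)\}=\bm0.\label{ee}
\end{equation}
Write $A(\bt_0)=[A_1,\dots,A_k]$, with one block for each group, and define
\begin{equation}
J_{EP}=A(\bt_0)P(\bt_0),\qquad K^{(i)}_{EP}=A_i\Sigma_iA_i^T,\qquad K_{EP}=A(\bt_0)\Sigma A(\bt_0)^T=\sum_{i=1}^kr_iK^{(i)}_{EP}.\label{jk}
\end{equation}
Here, $J_{EP}$ and $K^{(i)}_{EP}$ are the matrices of \cite{bm} in compact form. The following two conditions are those of Birch \cite{birch}.
\begin{itemize}
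\item[(C1)] $P(\bt_0)$ has rank $3$. Equivalently, the symmetric matrix $J_{EP}=P(\bt_0)^TW(\bt_0)P(\bt_0)$ is invertible.
\item[(C2)] If $\bt_m\in\Theta$ and $\bp(\bt_m)\to\bp_0$, then $\bt_m\to\bt_0$.
\end{itemize}
Condition (C1) is needed even to write down the limit law.

\begin{res}\label{res1}
Suppose that $J_i\geq3$ for at least one group or, more generally, that \textup{(C1)} and \textup{(C2)} hold. Then $J_{EP}$ is invertible, $D_{EP}$ attains its minimum with probability tending to one, and
\begin{equation}
\sqrt N\big(\hat{\bt}_{EP}-\bt_0\big)\xrightarrow[N\to\infty]{\mathscr L}Nor\big(\bm0_3,\;J_{EP}^{-1}K_{EP}J_{EP}^{-1}\big).\label{main}
\end{equation}
Under \textup{(C1)} alone, there is a consistent sequence of estimators solving \eqref{ee} with probability tending to one, and every such sequence has the limit law \eqref{main}.
\end{res}
\begin{proof}
See Appendix \ref{pf1}.
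\end{proof}

Every design in the simulation, data analysis and optimal planning of \cite{bm} has three inspections per group. For these designs, \eqref{main} therefore holds at every $\bt_0$ and for all tuning parameters, with no regularity condition left to check.

\subsection{\textbf{Property of robustness}}
The same argument gives the influence function of \cite[Result 3]{bm}. Let $\bm\delta$ be a vector of cell proportions which places all the mass of each group in a single cell. Let $T_\epsilon$ be the MEPDE computed from $\bq=(1-\epsilon)\bp_0+\epsilon\bm\delta$.

\begin{res}\label{res2}
Under \textup{(C1)} and \textup{(C2)},
\[
\lim_{\epsilon\to0^+}\frac{T_\epsilon-\bt_0}{\epsilon}=J_{EP}^{-1}A(\bt_0)(\bm\delta-\bp_0).
\]
\end{res}
\begin{proof}
See Appendix \ref{pf2}.
\end{proof}

\section{Role of the design}\label{sec4}
This section justifies the two departures from the printed statement. It is not used in the proof of Result \ref{res1}.

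\subsection{\textbf{Sample allocation}}
In \cite{bm}, the middle matrix in \eqref{main} is taken to be $\sum_iK^{(i)}_{EP}$. The factor $N/N_i$ is lost there when a group mean with covariance $K^{(i)}_{EP}/N_i$ is multiplied by $\sqrt N$. If all groups have size $n$, then $r_i=k$, and \eqref{main} gives exactly the printed law for $\sqrt n(\hat{\bt}_{EP}-\bt_0)$.

With $N$ as the total size, the printed matrix is always too small. Indeed, $\sum_i1/r_i=1$ and $k\geq2$ imply that every $r_i>1$, and $\sum_iK^{(i)}_{EP}$ is positive definite under (C1) by Appendix \ref{appA}. For the allocation $20:25:30$ in the simulation of \cite{bm}, each asymptotic variance exceeds the value from the printed formula by a factor between $2.5$ and $3.75$.

\subsection{\textbf{Inspection plan}}
With two groups and one inspection each, $P(\bt_0)$ has rank at most $2$, so $J_{EP}^{-1}$ does not exist. Even when it exists, \eqref{main} can fail for the global minimizer. Consider three groups, each inspected once, with
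\[
(\nu_i,\tau_{i1})=\left(\tfrac{49}{27},\tfrac97\right),\quad\left(\tfrac{169}{128},\tfrac{32}{13}\right),\quad\left(\tfrac{147}{125},\tfrac{25}{7}\right).
\]
Then $\nu_i\tau_{i1}^2=3,8,15$ and $\nu_i^2\tau_{i1}^3=7,26,63$. By \eqref{surv}, the parameters $(1,1,1)$ and $(1,2,1)$ both give the survival probabilities $S_i=\frac12,\frac13,\frac14$. Hence, no estimator is consistent at both points.

Condition (C1) nevertheless holds at both. At $a=\mu=1$, differentiating \eqref{surv} shows that $\nabla S_i$ is a nonzero multiple of $(1,y_i,x_i)^T$, where
\[
x_i=\ln\big(S_i^{-(b+1)}-1\big),\qquad y_i=\ln(\nu_i\tau_{i1})+\frac{\ln S_i}{1-S_i^{b+1}}.
\]
The slopes between consecutive points $(x_i,y_i)$ are, to four decimals, $0.0200$ and $0.0217$ for $b=1$, and $-0.0132$ and $-0.0124$ for $b=2$. In neither case are the three points collinear, so the rank is $3$. Thus, (C2) cannot be dropped from the first part of Result \ref{res1}.

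\section{Conclusion}\label{sec5}
The asymptotic normality and the influence function of the MEPDE both follow from one exact linear identity. A quadratic lower bound on the divergence gives existence and consistency, and three inspections of a single group are enough to identify the model. Only this last fact uses the form of the survival function. The rest of the proof therefore applies to any continuously differentiable model with finitely many positive cell probabilities that satisfies the analogues of (C1) and (C2).

\begin{appendices}

\section{Description of the matrices $K^{(i)}_{EP}$}\label{appA}
All quantities are evaluated at $\bt_0$. The $j$th column of $A_i$ is $\bm\pi_{ij}=B''(p_{ij})\nabla p_{ij}$, so
\[
K^{(i)}_{EP}=\sum_jp_{ij}\bm\pi_{ij}\bm\pi_{ij}^T-\bm\xi_i\bm\xi_i^T,\qquad\bm\xi_i=\sum_jp_{ij}\bm\pi_{ij}.
\]
This is the covariance matrix of the gradient $\bm\xi_i-\bm\pi_{ij}$ contributed by one unit of group $i$, which falls in cell $j$ with probability $p_{ij}$. That is how it is defined in \cite{bm}.

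If $\bv^TK^{(i)}_{EP}\bv=0$, then $B''(p_{ij})\bv^T\nabla p_{ij}$ does not depend on $j$. The numbers $\bv^T\nabla p_{ij}$ then share one sign. They sum to zero over $j$, so they all vanish. If this happens for every $i$, then $P(\bt_0)\bv=\bm0$. Hence, $\sum_iK^{(i)}_{EP}$ is positive definite under (C1).

\section{Proof of Results}

\subsection{\textbf{Proof of Result \ref{res1}}}\label{pf1}

\noindent\textbf{Step 1. Under (C1), every consistent sequence of roots satisfies \eqref{main}.}
Put $M(\bt)=\int_0^1P\big(\bt_0+s(\bt-\bt_0)\big)\,ds$, so that $\bp(\bt)-\bp_0=M(\bt)(\bt-\bt_0)$. The matrix $A(\bt)M(\bt)$ is continuous in $\bt$ and equals $J_{EP}$ at $\bt_0$. Hence, $L(\bt)=\{A(\bt)M(\bt)\}^{-1}A(\bt)$ is defined, continuous and bounded on an open ball $V\subset\Theta$ centred at $\bt_0$, and
\begin{equation}
\bt-\bt_0=L(\bt)\{\bp(\bt)-\bp_0\},\qquad\bt\in V.\label{id0}
\end{equation}
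If $\bt\in V$ solves \eqref{ee}, then $L(\bt)\bp(\bt)=L(\bt)\bq$, and \eqref{id0} becomes
\begin{equation}
\bt-\bt_0=L(\bt)(\bq-\bp_0).\label{id}
\end{equation}
A consistent sequence of roots satisfies \eqref{id} with probability tending to one, and along it $L(\bt)\to J_{EP}^{-1}A(\bt_0)$ in probability. Multiplying \eqref{id} by $\sqrt N$ and applying \eqref{clt} and Slutsky's theorem gives the limit law \eqref{main}.

\medskip
\noindent\textbf{Step 2. Under (C2), the MEPDE exists and is a consistent root.}
For $p,q\in(0,1]$, the bound \eqref{bpp} gives $B''(sp+(1-s)q)\geq e^{-|\alpha|}(1-s)^\gamma q^\gamma$. Therefore,
\begin{equation}
d(q,p)=(q-p)^2\int_0^1s\,B''\big(sp+(1-s)q\big)\,ds\geq\kappa\,q^\gamma(q-p)^2,\qquad\kappa=\frac{e^{-|\alpha|}}{(\gamma+1)(\gamma+2)}.\label{low}
\end{equation}
Let $U\subset\Theta$ be any closed ball centred at $\bt_0$. By (C2), there is $\eta>0$ such that $\|\bp(\bt)-\bp_0\|\geq2\eta$ for all $\bt\in\Theta\setminus U$. Put $\ell=\frac12\min_{i,j}p_{ij}(\bt_0)$. For all $\bq$ close enough to $\bp_0$, we have $\|\bq-\bp_0\|\leq\eta$, $\min_{i,j}q_{ij}\geq\ell$ and $D_{EP}(\bt_0)<\kappa\ell^\gamma\eta^2$. Then \eqref{low} gives
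\[
D_{EP}(\bt)\geq\kappa\ell^\gamma\|\bq-\bp(\bt)\|^2\geq\kappa\ell^\gamma\eta^2>D_{EP}(\bt_0),\qquad\bt\in\Theta\setminus U.
\]
Thus, the minimum of $D_{EP}$ over the compact set $U$ is its minimum over $\Theta$, and all minimizers lie in $U$. They solve \eqref{ee} because $\Theta$ is open. Since $U$ is arbitrary and $\bq\to\bp_0$ in probability, the claim follows.

\medskip
Steps 1 and 2 prove the result under (C1) and (C2). Under (C1) alone, \eqref{id0} shows that (C2) holds with $V$ in place of $\Theta$. Step 2, applied to $V$, then supplies a consistent sequence of roots. It remains to check the two conditions.

\medskip
\noindent\textbf{Step 3. If $J_i\geq3$ for some $i$, then (C1) and (C2) hold.}
Drop the index $i$ and put $c=b+1$. The cumulative hazards
\[
H_j=-\ln S(\tau_j)=-\ln(1-p_1-\dots-p_j),\qquad j=1,2,3,
\]
are smooth functions of $\bp$, and $0<H_1<H_2<H_3$. Write $\bH=(H_1,H_2,H_3)$. By \eqref{surv}, $e^{cH_j}-1=(a\nu^{c-1}\tau_j^c)^\mu$. Taking logarithms, subtracting consecutive equations and dividing by $c$ gives
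\[
I_j(c,\bH):=\int_{H_j}^{H_{j+1}}\frac{dh}{1-e^{-ch}}=\mu\ln\frac{\tau_{j+1}}{\tau_j},\qquad j=1,2.
\]
Consequently, $\bt$ is a smooth function of $(c,\bH)$, namely
\begin{equation}
b=c-1,\qquad\mu=\frac{I_1(c,\bH)}{\ln(\tau_2/\tau_1)},\qquad a=\frac{(e^{cH_1}-1)^{1/\mu}}{\nu^{c-1}\tau_1^c}.\label{rec}
\end{equation}
Moreover, the function $R=\ln(I_2/I_1)$ satisfies
\begin{equation}
R\big(b+1,\bH(\bt)\big)=\rho\quad\text{for all }\bt\in\Theta,\qquad\text{where }\rho=\ln\frac{\ln(\tau_3/\tau_2)}{\ln(\tau_2/\tau_1)}.\label{ratio}
\end{equation}
For $c>0$, differentiation under the integral sign gives
\[
-\frac{\partial\ln I_j}{\partial c}=\frac1{I_j}\int_{H_j}^{H_{j+1}}\frac{h}{e^{ch}-1}\cdot\frac{dh}{1-e^{-ch}},
\]
which is a weighted mean of $h/(e^{ch}-1)$ over $(H_j,H_{j+1})$. This function is strictly decreasing in $h$, since its reciprocal is $c+c^2h/2!+c^3h^2/3!+\cdots$. The mean for $j=2$ is therefore smaller than the mean for $j=1$, that is, $\partial R/\partial c>0$.

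To prove (C1), let $P(\bt_0)\bv=\bm0$. Then $\bH(\bt)$ has derivative zero at $\bt_0$ in the direction $\bv$. Differentiating \eqref{ratio} and using $\partial R/\partial c>0$ shows that the same is true of $c$. By \eqref{rec}, it is true of $\bt$ itself, which means $\bv=\bm0$.

To prove (C2), let $\bp(\bt_m)\to\bp_0$, so that $\bH(\bt_m)\to\bH(\bt_0)$. For $0<\epsilon<1$, the inequalities
\[
R(c_0-\epsilon,\bH)<\rho<R(c_0+\epsilon,\bH)
\]
hold at $\bH(\bt_0)$, and hence at $\bH(\bt_m)$ for large $m$. By \eqref{ratio} and monotonicity, $|c_m-c_0|<\epsilon$ for such $m$. Thus $c_m\to c_0$, and \eqref{rec} gives $\bt_m\to\bt_0$. \qed

\subsection{\textbf{Proof of Result \ref{res2}}}\label{pf2}
As $\epsilon\to0^+$, the vector $\bq=\bp_0+\epsilon(\bm\delta-\bp_0)$ tends to $\bp_0$. By Step 2, $T_\epsilon$ solves \eqref{ee} for small $\epsilon$ and tends to $\bt_0$. Then \eqref{id} gives
\[
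\frac{T_\epsilon-\bt_0}{\epsilon}=L(T_\epsilon)(\bm\delta-\bp_0)\longrightarrow J_{EP}^{-1}A(\bt_0)(\bm\delta-\bp_0).
\]
This completes the proof. \qed

\end{appendices}

\end{document}
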